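# The Price of Meeting Each Agent Only Once in Distributed Stochastic Optimization with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study nonconvex stochastic optimization with decision-dependent distributions when the agents are transient. Agents are drawn independently from a population and leave after $m$ deployments. Each has a bounded smooth loss, and its data in $\mathbb R^p$ respond linearly to the decision in $\mathbb R^d$ through its own unknown matrix of bounded norm. For $m=1$, the minimax number of agents needed to find an $\epsilon$-stationary point is $d^2\epsilon^{-6}$ up to a power of $\ln d$. This holds for large $d$, $d^{-1/7}\le\epsilon\le(\ln d)^{-15}$ and $p\ge d\epsilon^{-2}$, among methods whose deployments stay in a ball of any prescribed radius. In this regime, linear responses, a known loss and complete access to the data are essentially no more useful than noisy function values. If each agent's noise has a bounded fourth moment, then $\mathcal O(d\epsilon^{-4})$ agents suffice for $m=2$ and $\mathcal O(d\epsilon^{-3})$ for $m=3$, for all $d$ and $p$. The proof also gives a nearly tight lower bound for smooth nonconvex optimization from noisy function values, in the same range of $d$ and $\epsilon$.**

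***Index Terms*—Decision-dependent distributions, transient agents, random coefficients, minimax complexity, zeroth-order optimization.**

## I. Introduction

A posted price or a deployed classifier changes the data on which it is evaluated [2], and different agents react to the same decision differently [1, 3]. This leads to the problem

$$\min_{x\in\mathbb R^d}F(x):=h(x)+f(x),\qquad f(x):=\mathbf E_{i\sim\Pi}\,\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)],\tag{1}$$

where $\Pi$ is a population of agents, $\mathcal D_i(\cdot)$ is the distribution map of agent $i$, and $h$ is a known regularizer. A finite network corresponds to a uniform $\Pi$. We call a random point $\hat x$ *$\epsilon$-stationary* if $\mathbf E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

One approach learns a model of the distribution map [4–7], most often the location family $\xi=A_ix+\zeta$. Narang et al. [6] estimate $A_i$ from pairs of deployments and insert the estimate into a stochastic gradient. Deng, Gao and Liu [1] combine this estimator with asynchronous gradient tracking over directed graphs. They report a rate of $\mathcal O(\ln K/\sqrt K)$ for the squared gradient norm and attribute the logarithm to learning the maps.

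A second approach uses no model. The one-point estimator of Flaxman et al. [8] leads to $\mathcal O(d^2\epsilon^{-6})$ samples for smooth nonconvex objectives [9, 10]; see [11, 12] for recent model-free methods. The closest lower bounds that we know are those of Shamir [13], whose bound for noisy function values corresponds to $\Omega(d^2\epsilon^{-4})$, and Arjevani et al. [15], who build on [14] to prove $\Omega(\epsilon^{-4})$ for stochastic gradients. Neither covers a method that knows the loss and sees the data.

The method of [1] depends on meeting the same agent repeatedly. Every agent must return within a bounded window, and every activation makes two deployments. A customer who sees one price and leaves allows neither. How much of the value of the linear model survives without repeated contact? The responses then follow a random-coefficient model, whose law can be recovered by tomography [16], so one might expect the model to remain useful. We show that it does for low-dimensional data, and that its advantage disappears in high dimension. Under Assumptions 1–3 below, the contributions are as follows.

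- **One deployment.** We prove that $d^2\epsilon^{-6}/(\ln d)^{85}$ agents do not suffice when $d$ is large, $d^{-1/7}\le\epsilon\le(\ln d)^{-15}$, $p\ge d\epsilon^{-2}$, and deployments are confined to a ball of any prescribed radius (Theorem 2). The bound holds for randomized methods with unlimited computation and one explicit loss common to all agents. It matches the model-free upper bound up to the logarithmic factor, which we have not optimized.
- **Noisy function values.** In the same range of $d$ and $\epsilon$, and without confinement, the same lower bound holds for smooth nonconvex zeroth-order optimization (Corollary 1).
- **Repeated deployments and low-dimensional data.** Under a fourth-moment bound on the noise, two deployments per agent reduce the count to $\mathcal O(d\epsilon^{-4})$ and three to $\mathcal O(d\epsilon^{-3})$. With one deployment, $\mathcal O(d^2p^2\epsilon^{-4})$ agents also suffice (Theorem 1). No agent learns its map. We do not claim that these three bounds are optimal.

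The lower bound is the main result. Its first ingredient is a population, built from random Fourier features [17, 18], whose entire response reveals no more than one noisy function value. The second is a hard function that this population can realize. It follows the chain principle of [14, 15] and uses classical Riesz products [19] to make the factors $d^2$ and $\epsilon^{-6}$ multiply.

Section II presents the method and the assumptions, and Section III proves its convergence. Section IV proves the lower bound, and Section V concludes. The Appendix contains the proofs of the technical lemmas.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_l$ is the $l$-th coordinate vector. The derivatives $\nabla\ell_i$ and $\nabla^2\ell_i$ are taken in both arguments. The symbols $c$, $C$ and $\mathcal O(\cdot)$ involve only absolute constants. For a vector, $\mathcal O(\cdot)$ bounds its norm.

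## II. TAGM

The upper bounds are attained by one scheme with different local estimators. Its recursive step is that of SARAH and SPIDER [20, 21], with Hessian-vector products as in [22].

**Algorithm 1** Transient-Agent Gradient Method (TAGM)

**Require:** horizon $T$, period $\tau$, batch sizes $B,B'$, and $x_0=0$.

1. **for** $t=0,\dots,T-1$ **do**
2. If $\tau$ divides $t$, let $g_t$ be the average of $\hat g(x_t)$ over $B$ new agents.
3. Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $\hat g'(x_{t-1},x_t)$ over $B'$ new agents.
4. Set $x_{t+1}=x_t-\frac16(\nabla h(x_t)+g_t)$.
5. **end for**
6. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

Agents within a batch may act in any order, and only the sum of their reports is needed. Agent $i$ computes its report by one of the following rules.

**(E1) One deployment [8].** Draw $u$ uniformly from the unit sphere, deploy $x'=x+\epsilon u/4$, and observe $\xi$. Report $\hat g(x)=(4d/\epsilon)\ell_i(x';\xi)u$.

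**(E1′) One deployment with a filtered loss.** With probability $1/2$, deploy $x$ and report $2\nabla_x\ell_i(x;\xi)$. Otherwise, draw independently:

- $l$ uniformly from $\{1,\dots,d\}$;
- $j\ge0$ with probability $2^{-j-1}$;
- $k\in\mathbb Z$ with probability $4/(\pi^2(2k+1)^2)$;
- $Z\in\mathbb R^p$ with independent coordinates of density proportional to $(\sin(t/6)/t)^6$.

Put $\beta_j=2^jp$, $\phi_{-1}=0$ and $\phi_j(\xi)=\frac12\sum_\pm\ell_i(x;\xi\pm2^{-j}Z/\sqrt p)$. Deploy $x+\frac{(2k+1)\pi}{2\beta_j}e_l$, observe $\xi$, and report

$$\hat g(x)=(-1)^k2^{j+2}d\beta_j\,(\phi_j-\phi_{j-1})(\xi)\,e_l.$$

**(E2) Two deployments.** Draw $u\sim\mathcal N(0,\mathbf I_d)$. Deploy $x$ and $x+u$, as in [1, 6], and observe $\xi$ and $q$. With $r=(u,q-\xi)$, report $\hat g(x)=\langle r,\nabla\ell_i(x;\xi)\rangle u$.

**(E3) Three deployments.** Write $x'-x=\|x'-x\|v$ with $\|v\|=1$. Draw $z$ uniformly from the segment $[x,x']$, a uniform sign $s$, and $u\sim\mathcal N(0,\mathbf I_d)$. Deploy $z$, $z+u$ and $z+sv$, and observe $\xi$, $q$ and $q'$. With $r=(u,q-\xi)$ and $r'=(v,s(q'-\xi))$, report

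$$\hat g'(x,x')=\|x'-x\|\,\langle r,\nabla^2\ell_i(z;\xi)r'\rangle u.$$

We impose the following conditions, with all scales normalized to one.

**Assumption 1 (Transient agents).** Agents are drawn independently from $\Pi$, and each accepts at most $m$ deployments. A method may use $h$, the entire loss function of every agent that has arrived, all responses, and its own randomness. It receives no other information about the agents.

Assumption 1 places no limit on communication. A lower bound under it therefore applies to every network and every pattern of delays that carries no information about the instance.

**Assumption 2 (Objective function).** Each $\ell_i$ is $C^2$ on $\mathbb R^{d+p}$, with $|\ell_i|\le1$ and $\|\nabla^2\ell_i\|\le1$. The gradient of $h$ is $1$-Lipschitz, and $h(0)-\inf h\le1$.

**Assumption 3 (Distribution map).** Deploying $x$ to agent $i$ produces $\xi=A_ix+\zeta$, where $A_i\in\mathbb R^{p\times d}$ satisfies $\|A_i\|\le1$ and $\zeta$ is a fresh draw from a law $\mathcal P_i$.

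Assumption 3 is the location model of [1]. Assumption 2 is more restrictive than its counterpart there, because it bounds the sample loss and its Hessian. The last condition is needed only for $m\ge2$.

**Assumption 4 (Noise of one agent).** For every $i$ and independent $\zeta,\zeta'\sim\mathcal P_i$, we have $\mathbf E\|\zeta-\zeta'\|^4\le1$.

A function $\psi$ with an $L$-Lipschitz gradient satisfies

$$\|\nabla\psi\|^2\le4L\sup|\psi|,\tag{2}$$

as one gradient step shows. Hence $\|\nabla\ell_i\|\le2$. With $J_i:=[\mathbf I_d;A_i]$, we have $\nabla f=\mathbf E[J_i^\intercal\nabla\ell_i]$ and $\nabla^2f=\mathbf E[J_i^\intercal\nabla^2\ell_iJ_i]$. It follows that $\|\nabla^2f\|\le2$, that $\nabla F$ is $3$-Lipschitz, and that $F(0)-\inf F\le3$.

## III. Convergence of TAGM

We begin with the properties of the estimators.

**Lemma 1.** *Suppose that Assumptions 1–3 hold.*

*(i) Rule (E1) satisfies $\|\mathbf E\hat g(x)-\nabla f(x)\|\le\epsilon/2$ and $\mathbf E\|\hat g(x)\|^2\le16d^2/\epsilon^2$.*

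*(ii) Rule (E1′) satisfies $\mathbf E\hat g(x)=\nabla f(x)$ and $\mathbf E\|\hat g(x)\|^2\le Cd^2p^2$.*

*(iii) If Assumption 4 also holds, then (E2) has mean $\nabla f(x)$ and second moment at most $Cd$, while (E3) has mean $\nabla f(x')-\nabla f(x)$ and second moment at most $Cd\|x'-x\|^2$.*

*Proof.* See Appendix A. □

Call a method *confined* if there is a finite $\rho$ such that, on every instance, all its deployments have norm at most $\rho$ with probability at least $0.9$. The radius may depend arbitrarily on $d$, $p$ and $\epsilon$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $0<\epsilon\le1$. With suitable parameters, TAGM is confined and returns an $\epsilon$-stationary point using*

*(i) $\mathcal O(d^2\epsilon^{-4}\min\{p^2,\epsilon^{-2}\})$ agents if $m=1$;*

*(ii) $\mathcal O(d\epsilon^{-4})$ agents if $m=2$ and Assumption 4 holds;*

*(iii) $\mathcal O(d\epsilon^{-3})$ agents if $m=3$ and Assumption 4 holds.*

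*Proof.* Let $E_t=\mathbf E\|g_t-\nabla f(x_t)\|^2$ and $X_t=\mathbf E\|x_{t+1}-x_t\|^2$. Smoothness gives

$$\mathbf EF(x_{t+1})\le\mathbf EF(x_t)-\tfrac1{12}\mathbf E\|\nabla F(x_t)\|^2-\tfrac32X_t+\tfrac1{12}E_t.$$

Summing over $t$, we obtain

$$T\,\mathbf E\|\nabla F(\hat x)\|^2+18\sum_tX_t\le36+\sum_tE_t.\tag{3}$$

Take $T=\lceil72\epsilon^{-2}\rceil$. Let $B$ be $4\epsilon^{-2}$ times the second-moment bound for $\hat g$ in Lemma 1, rounded up.

For (i) and (ii), take $\tau=1$. Then $E_t\le\epsilon^2/2$, so (3) gives $\epsilon$-stationarity with $TB$ agents.

For (iii), use (E2) and (E3) with $\tau=\lceil1/\epsilon\rceil$ and $B'=\lceil Cd\tau\rceil$. Within each period the error $g_t-\nabla f(x_t)$ is a martingale. Hence

$$\sum_tE_t\le\frac{T\epsilon^2}{2}+\frac{Cd\tau}{B'}\sum_tX_t\le\frac{T\epsilon^2}{2}+\sum_tX_t.$$

Again (3) applies, and the number of agents is at most $\lceil T/\tau\rceil B+TB'=\mathcal O(d\epsilon^{-3})$.

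In every case (3) bounds $\sum_tX_t$ uniformly over the instances. The laws of the probe lengths do not depend on the instance, so Markov's inequality gives confinement. □

## IV. Lower Bound for One Deployment

Throughout this section, $d$ exceeds a large absolute constant, and

$$R:=\ln d,\qquad d^{-1/7}\le\epsilon\le R^{-15}.\tag{4}$$

A quantity is *negligible* if it tends to zero faster than every power of $1/d$, uniformly in the other variables. For example, $d^Ce^{-cR^2}$ is negligible.

### A. A Population That Reveals Only Function Values

All agents will have the loss

$$\ell(x;\xi)=\frac1p\sum_{j=1}^p\cos(\sqrt p\,\xi_j),\tag{5}$$

which satisfies Assumption 2. We say that a nonnegative measure $\mu$ on $\mathbb R^d\times[0,2\pi)$ *represents* $g$ if

$$g(x)=\int\cos(\langle\omega,x\rangle+\varphi)\,d\mu(\omega,\varphi).$$

Its *second moment* is the matrix $\int\omega\omega^\intercal d\mu$.

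**Lemma 2.** *Let $\mu$ represent $g$, with mass $\bar\mu\le1/2$, second moment at most $e^{-2}\mathbf I$, and support in $\{\|\omega\|\le\Omega\}$. Let $M\in\mathbb N$ and $\beta=de^{-p/\Omega^2}$. There is a population with loss (5), satisfying Assumptions 3 and 4, such that:*

*(i) $|f(x)-g(x)/2|\le2\beta$ for all $x$;*

*(ii) the response of a new agent to $x$ can be simulated from one sample of $\mathcal N(g(x),R^{-2})$, with total variation error at most*

$$\beta+2e^{-R^2/8}+p(\Omega\|x\|+3)/M.$$

*The simulation rule depends only on $p$ and $M$.*

*Proof.* To generate an agent, draw $\Lambda\sim\mathcal N(0,R^{-2})$ and clip it to $[-1/2,1/2]$. For $|a|\le1$, let $\pi_a$ be the law on $[0,2\pi)$ with density $(1+a\cos z)/(2\pi)$. Given $\Lambda$, generate the $p$ coordinates independently. For coordinate $j$, draw $m_j$ uniformly from $\{1,\dots,M\}$ and proceed as follows.

- With probability $\bar\mu$, draw $(\omega,\varphi)\sim\mu/\bar\mu$, a uniform sign $s$ and $z\sim\pi_1$. Set $\sqrt p\,\xi_j=s(\langle\omega,x\rangle+\varphi)+z+2\pi m_j$.
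- Otherwise, draw $z\sim\pi_{\Lambda/(1-\bar\mu)}$ and set $\sqrt p\,\xi_j=z+2\pi m_j$.

These draws are permanent attributes of the agent. Its response is thus $Ax+\zeta$ with a fixed $\zeta$, and Assumption 4 holds.

Since $\frac12\sum_\pm\cos(z\pm a)=\cos a\cos z$, the phases $\sqrt p\,\xi_j\bmod2\pi$ are, given $\Lambda$, independent with common law $\pi_{\Lambda+g(x)}$. As $\mathbf E\Lambda=0$, the expected loss is $g(x)/2$.

The integer part of $\sqrt p\,\xi_j/(2\pi)$ is $m_j$ plus a shift that is independent of $m_j$ and has size at most $\Omega\|x\|+3$. Replacing all integer parts by independent uniform draws from $\{1,\dots,M\}$ therefore costs at most $p(\Omega\|x\|+3)/M$ in total variation. The resulting vector can be generated from $\Lambda+g(x)$ alone. Clipping changes $\Lambda$ with probability at most $2e^{-R^2/8}$.

It remains to enforce $\|A\|\le1$. We use the matrix Chernoff bound [23, Theorem 1.1]: if independent positive semidefinite $d\times d$ matrices have norm at most $L$, and their sum has mean of norm $\nu\le1$, then the sum has norm above $1$ with probability at most $d(e\nu)^{1/L}$. For $A^\intercal A$ we have $L=\Omega^2/p$ and $\nu\le e^{-2}$, so this probability is at most $\beta$. On that event, replace $A$ by $0$. This changes each response law by at most $\beta$ and the expected loss by at most $2\beta$. □

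The common variable $\Lambda$ prevents averaging over the $p$ coordinates from removing the noise. The construction fails for two deployments, since subtracting the responses reveals which coordinates move.

### B. The Hard Function

Set

$$N=\lfloor\epsilon^{-2}R^{-28}\rfloor,\qquad\delta=R^{-3},\qquad\theta=\delta^4/\sqrt N,\qquad\kappa=\theta/N,$$

and let $D_0=\lfloor d/(2N)\rfloor$ and $D=d-ND_0\ge d/2$. By (4),

$$R^2-1\le N\le d^{2/7},\qquad D_0\ge R^{40}N^{5/2}=\frac{R^4}{\kappa\theta^2}.\tag{6}$$

Lemma 2 requires a small representing measure. Adding the measures of $N$ Gaussian bumps would multiply the second moment by $N$. A Riesz product avoids this loss, at the price of additional bumps.

Let $P$ and $Q$ be matrices with $N$ columns and at most $d+1$ rows in total. Define the *relay*

$$\mathcal R_{P,Q}(a,z)=\sum_{n\in\{-1,0,1\}^N}2^{-|n|}\exp\Big(-\frac{R^2}2\|a-Pn\|^2-\frac12\|z-Qn\|^2\Big),\tag{7}$$

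where $|n|$ is the number of nonzero entries of $n$. Term $n$ is *active* if $\|a-Pn\|<1/3$. When the input $a$ is close to column $k$ of $P$, the relay is essentially a bump in $z$ centered at column $k$ of $Q$.

**Lemma 3.** *Suppose that $P=P_0U$, where $P_0^\intercal P_0\succeq\mathbf I/2$ and $U$ is an invertible $N\times N$ integer matrix.*

*(i) At each point, at most one term of (7) is active. The sum of the other terms is negligible there, together with its first two derivatives. In particular, $\nabla\mathcal R_{P,Q}=\mathcal O(R)$.*

*(ii) The relay has a representing measure of mass at most $2$ and second moment at most $2R^2\mathbf I$, with negligible mass outside $\{\|\omega\|\le4R\sqrt d\}$.*

*Proof.* See Appendix B. □

Write $x=(y,w)$, where $y=(y_1,\dots,y_N)$ has blocks in $\mathbb R^{D_0}$ and $w\in\mathbb R^D$. Draw independent *secrets*

$$s_1,v_1,s_2,v_2,\dots,s_N,v_N.\tag{8}$$

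Here $s_k$ is uniform on $\{\pm D^{-1/2}\}^D$. The vector $v_k$ is supported on block $k$ of $y$ and is uniform on $\{\pm D_0^{-1/2}\}^{D_0}$ there. Put

$$b_k=\langle v_k,y\rangle,\qquad c_k=v_1+\dots+v_k,\qquad c_0=0,\qquad S=[s_1,\dots,s_N].$$

Let $\mathcal E$ be the event that $|\langle s_j,s_k\rangle|\le1/(2N)$ for all $j\ne k$. By Hoeffding's inequality and (6), its complement has negligible probability. On $\mathcal E$ we have $S^\intercal S\succeq\mathbf I/2$.

We use two relays.

- $\mathcal R_1$ has $a=(1,y)$ and $z=w$. The $k$-th columns of $P$ and $Q$ are $(1,c_{k-1})$ and $s_k$.
- $\mathcal R_2$ has $a=w$ and $z=y$. The $k$-th columns of $P$ and $Q$ are $s_k$ and $c_k$.

Lemma 3 always applies to $\mathcal R_1$, with orthonormal $P_0$ and triangular $U$. It applies to $\mathcal R_2$ on $\mathcal E$.

Next, let $W_0$ vanish outside $[0,6]$ and have the piecewise linear derivative through

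$$(0,0),\ (\tfrac12,1),\ (2,1),\ (4,-1),\ (\tfrac{11}2,-1),\ (6,0).$$

This derivative integrates to zero, so $W_0$ is well defined. It satisfies

$$|b-W_0'(b)|\ge\operatorname{dist}(b,\{0,1\})\ \text{ for all }b,\qquad b-W_0'(b)=-|b|\ \text{ for }b\le\tfrac12.\tag{9}$$

Fix a smooth probability density $\chi$ supported on $[1,2]$, and let $W(b)=\int W_0(b-\theta t)\chi(t)\,dt$. Then $W(b)=0$ for $b\le\theta$, and $|W'-W_0'|\le4\theta$. Also fix a smooth $V:\mathbb R^2\to\mathbb R$, supported in the open disc of radius $1/2$ about $(0,1)$, with $V(a,b)=a$ near $(0,1)$. Define

$$\begin{aligned}
\Sigma(y)&=\sum_{k=1}^NW(b_k)+\delta\sum_{k=1}^{N-1}V(b_k,b_{k+1}),\\
G(y,w)&=e^{-\kappa\|y\|^2}\Sigma(y)+\delta^2\mathcal R_1+\delta^3\mathcal R_2,\\
H(y,w)&=\tfrac12\|y\|^2+\tfrac12(\|w\|-1)_+^2,\qquad\Phi=H-G.
\end{aligned}\tag{10}$$

Near $y=c_{k-1}$, the first relay pulls $w$ toward $s_k$. Once $w$ is close to $s_k$, the second relay moves $y$ along $v_k$, and $W$ carries it to $c_k$. The terms $V$ prevent stopping at a point where a link has been skipped.

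**Lemma 4.** *On $\mathcal E$, the function $G$ has a representing measure of mass $\mathcal O(N)$ and second moment at most $CR^2\mathbf I$, with negligible mass outside $\{\|\omega\|\le4R\sqrt d\}$.*

*Proof.* See Appendix C. □

**Lemma 5.** *On $\mathcal E$, if $\|\nabla\Phi(y,w)\|\le\delta^4$, then $\|y\|\le C\sqrt N$ and $b_N>1/2$.*

*Proof.* See Appendix D. □

### C. The Information Bound

**Proposition 1.** *Let $\sigma\ge1$ and $K\le\min\{d^3,ND^2\sigma^2/500\}$. Suppose that a randomized method makes $K$ adaptive queries, each answered by $G(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and returns $\hat x$. Then, with the secrets drawn as in (8),*

$$\mathbf P\big(\mathcal E\text{ holds and }\|\nabla\Phi(\hat x)\|\le\delta^4\big)\le1/40.$$

*Proof.* Let $\tilde G$ be obtained from $G$ by keeping only active relay terms and by dropping $e^{-\kappa\|y\|^2}\Sigma$ when $\kappa\|y\|^2>R^2$. On $\mathcal E$, the difference $G-\tilde G$ is uniformly negligible. Since $K\le d^3$ and $\sigma\ge1$, answering with $\tilde G$ changes the law of the run by a negligible amount. We use $\tilde G$ from now on, for all values of the secrets.

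Say that a point $(y,w)$

- *finds $v_k$* if $|b_k|>R\|y_k\|/\sqrt{D_0}$;
- *finds $s_k$* if $\|w-Sn\|<1/3$ for some $n\in\{-1,0,1\}^N$ with $n_k\ne0$.

Fix a point and all secrets but one. By Hoeffding's inequality, the point finds $v_k$ with probability at most $2e^{-R^2/2}$. If $\|s\|=1$ and $\|s-u\|<1/3$, then $\langle s,u\rangle>\sqrt{8/9}\,\|u\|$. The same inequality and a union bound over $n$ therefore give

$$\mathbf P(\text{the point finds }s_k)\le3^Ne^{-4D/9}.\tag{11}$$

By (6), a point with $\kappa\|y\|^2\le R^2$ and $|b_k|>\theta$ finds $v_k$. By Lemma 5, it thus suffices to bound the probability that $\hat x$ finds $v_N$.

*Step 1: no secret is skipped.* Number the secrets $1,\dots,2N$ in the order (8). The *level* of a point is the largest number of a secret that it finds, or $0$ if it finds none. Consider the terms of $\tilde G$ that involve secrets.

- A nonzero term $W(b_k)$ requires finding $v_k$.
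- A nonzero term $V(b_k,b_{k+1})$ requires finding $v_{k+1}$.
- Let $k$ be the last nonzero position of $n$. The last secret in term $n$ of $\mathcal R_1$ is $s_k$. If this term is active and $k\ge2$, then $y_{k-1}$ is within $1/3$ of $\pm v_{k-1}$, so the point finds $v_{k-1}$.
- With the same $k$, the last secret in term $n$ of $\mathcal R_2$ is $v_k$. If this term is active, the point finds $s_k$.

For $j\ge1$, let $\tilde G_j$ be the sum of the terms that involve only the first $j$ secrets. The list shows that $\tilde G=\tilde G_j$ at every point of level less than $j$.

Run the method on $\tilde G_j$, with the same internal randomness and noise. This run is independent of the later secrets. Except with negligible probability, none of its points, including its output, has level above $j$. It agrees with the original run up to and including the first point of level at least $j$.

Take a union bound over $j$. Except with negligible probability, for every $j$ the first point of level at least $j$, if there is one, has level exactly $j$. On this event, if $\hat x$ finds $v_N$, then every $s_k$ has been found by some query.

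*Step 2: finding one $s_k$ is expensive.* If term $n$ of $\mathcal R_1$ is active at a query, give the query a *$k$-charge* of $4^{-|n|}$ for each $k$ with $n_k\ne0$. All other charges are zero. The charges of one query sum to at most $|n|4^{-|n|}\le1/4$. For a given query, they do not depend on $S$.

Let $n_0=D^2\sigma^2/1000$. Call $k$ *cheap* if some query finds $s_k$ and the queries before it have total $k$-charge at most $n_0$. We claim that

$$\mathbf P(k\text{ is cheap})\le1/100.\tag{12}$$

Condition on the other secrets and on the method's internal randomness. Define an auxiliary run by deleting the terms of $\mathcal R_2$ with $n_k\ne0$. Stop this run at the first query that would raise the total $k$-charge above $n_0$, and record that query without answering it. Let $Y$ be the transcript. If $k$ is cheap in the original run, then a query in $Y$ finds $s_k$.

In the auxiliary run, the mean of an answer depends on $s=s_k$ only through a term $a\,e^{-\|u-s\|^2/2}$. Here $a$ and $u$ are determined by the query, and $a^2$ is at most its $k$-charge. Let $s^{(l)}$ be $s$ with coordinate $l$ negated. Both are unit vectors, so the mean value theorem gives

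$$\big|e^{-\|u-s\|^2/2}-e^{-\|u-s^{(l)}\|^2/2}\big|\le\frac{2|u_l|}{\sqrt D}e^{-(\|u\|-1)^2/2}.$$

Since $r^2e^{-(r-1)^2}\le2$ for $r\ge0$, the squares of these differences sum over $l$ to at most $8/D$. Let $\mathbf P_s$ be the law of $Y$ given $s$. The chain rule for relative entropy yields

$$\sum_{l=1}^D\mathrm{KL}(\mathbf P_s\|\mathbf P_{s^{(l)}})\le\frac{4n_0}{D\sigma^2}.$$

The coordinates $s[l]$ of $s$ are independent. By this independence and the convexity of relative entropy,

$$I(s;Y)\le\sum_lI\big(s[l];Y\mid(s[j])_{j\ne l}\big)\le\frac12\sum_l\mathbf E\,\mathrm{KL}(\mathbf P_s\|\mathbf P_{s^{(l)}})\le\frac D{500}.$$

If $s$ were independent of $Y$, then by (11) a query in $Y$ would find it with probability at most $K3^Ne^{-4D/9}\le e^{-D/3}$. The data-processing inequality for this event bounds its actual probability by

$$\frac{I(s;Y)+\ln2}{D/3}\le\frac1{100}.$$

This proves (12).

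*Step 3: counting.* By (12) and Markov's inequality, with probability at least $49/50$ at most $N/2$ indices are cheap. If all $s_k$ are found in that case, the total charge exceeds $Nn_0/2\ge K/4$, which is impossible. Adding the negligible errors to $1/50$ completes the proof. □

We now combine the population of Lemma 2 with Proposition 1.

**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let*

$$d\ge d_0,\qquad d^{-1/7}\le\epsilon\le(\ln d)^{-15},\qquad p\ge d\epsilon^{-2},\qquad K\le\frac{d^2\epsilon^{-6}}{(\ln d)^{85}}.$$

*For every $\rho<\infty$ and every randomized method that uses $K$ agents with $m=1$, there is an instance satisfying Assumptions 1–4, with the common loss (5), such that*

$$\mathbf P\big(\text{all deployments have norm at most }\rho\text{ and }\|\nabla F(\hat x)\|\le3\epsilon\big)\le1/20.$$

*In particular, no confined method of this kind returns an $\epsilon$-stationary point on every instance.*

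*Proof.* Set

$$\lambda=8R^{15}\epsilon,\qquad\alpha=\lambda^2/R^3,\qquad\Omega=4R\sqrt d/\lambda,\qquad h(x)=\tfrac\alpha2H(x/\lambda).$$

The function $h$ satisfies Assumption 2 and does not depend on the secrets.

Fix secrets in $\mathcal E$. By Lemma 4, the function $-\alpha G(x/\lambda)$ has a representing measure of mass $\mathcal O(\alpha N)=\mathcal O(1/R)$ and second moment at most $(C/R)\mathbf I$. Restrict this measure to $\{\|\omega\|\le\Omega\}$, and let $g$ be the function it then represents. The difference between $g(x)$ and $-\alpha G(x/\lambda)$ is uniformly negligible.

Apply Lemma 2 to $g$. Since $p/\Omega^2\ge4R^{28}$, the number $\beta$ is negligible. Choose $M\ge d^4p(\Omega\rho+3)$.

The functions $f(x)$ and $-\frac\alpha2G(x/\lambda)$ differ by a uniformly negligible amount, and both have $1$-Lipschitz gradients. By (2), $\nabla F(x)$ equals $\frac\alpha{2\lambda}\nabla\Phi(x/\lambda)$ up to a negligible error. Since $\frac\alpha{2\lambda}\delta^4=4\epsilon$,

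$$\|\nabla F(\hat x)\|\le3\epsilon\quad\Longrightarrow\quad\|\nabla\Phi(\hat x/\lambda)\|\le\delta^4.\tag{13}$$

Stop the method before any deployment of norm above $\rho$. By Lemma 2(ii), its whole run can be simulated, with total variation error $\mathcal O(1/d)$, from $K$ values of $G$ with Gaussian noise of standard deviation

$$\sigma=\frac1{\alpha R}=\frac{\epsilon^{-2}}{64R^{28}}\ge1.$$

The simulation does not use the secrets. Moreover, $K\le d^3$ and $ND^2\sigma^2\ge c\,d^2\epsilon^{-6}R^{-84}$, so Proposition 1 applies for large $d$.

By (13), the probability in the theorem, averaged over the secrets conditioned on $\mathcal E$, is at most $1/40+\mathcal O(1/d)$. Some fixed choice of secrets therefore makes it at most $1/20$. For a confined method, this gives $\mathbf E\|\nabla F(\hat x)\|^2\ge0.85\cdot9\epsilon^2>\epsilon^2$. □

**Corollary 1.** *Let $d$, $\epsilon$ and $K$ be as in Theorem 2. Consider any randomized method that makes $K$ arbitrary queries, each answered by $F(x)$ plus independent $\mathcal N(0,1)$ noise. There is a function $F$ with a $1$-Lipschitz gradient and $F(0)-\inf F\le1$ for which $\mathbf P(\|\nabla F(\hat x)\|\le3\epsilon)\le1/20$.*

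*Proof.* Take $F(x)=\frac\alpha2\Phi(x/\lambda)$. On $\mathcal E$, Lemma 4 gives both conditions on $F$. Since $H$ is known, an answer is equivalent to a value of $G$ with noise of standard deviation $2/\alpha\ge\sigma$. Apply Proposition 1 and average over the secrets. □

In the range of Theorem 2, Theorems 1(i) and 2 determine the one-deployment complexity of confined methods up to a power of $\ln d$. In terms of the squared gradient norm after $K$ agents, the minimax rate there is $(d^2/K)^{1/3}$ up to such a power. The hard populations satisfy Assumption 4. On those same populations, two deployments give the rate $(d/K)^{1/2}$ and three give $(d/K)^{2/3}$.

Some growth of $p$ is necessary in Theorem 2, because (E1′) gives $\mathcal O(d^2\epsilon^{-4})$ for bounded $p$. Confinement is used only to choose $M$. The intercepts of the hard population are spread over a range much larger than the deployment radius.

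## V. Conclusion

For heterogeneous agents with linear responses, repeated contact can change the complexity polynomially in both $d$ and $1/\epsilon$. In the high-dimensional range of Theorem 2, a confined method that deploys once to each agent needs essentially $d^2\epsilon^{-6}$ agents, as many as a method that ignores the model. Under the fourth-moment condition, three deployments per agent achieve the square root of that number. The exact complexity for $m\ge2$, for $p$ well below $d\epsilon^{-2}$, and for populations with intercepts of unit size is not determined here.

## Appendix

### A. Proof of Lemma 1

*Part (i).* The mean of (E1) is the average of $\nabla f$ over the ball of radius $\epsilon/4$ about $x$ [8]. The claims follow from $\|\nabla^2f\|\le2$ and $|\ell_i|\le1$.

*Part (ii).* We use the following interpolation formula [24, Chapter 11]. If $\psi$ is entire of exponential type at most $\beta$ and bounded on $\mathbb R$, then

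$$\psi'(0)=\frac{4\beta}{\pi^2}\sum_{k\in\mathbb Z}\frac{(-1)^k}{(2k+1)^2}\,\psi\Big(\frac{(2k+1)\pi}{2\beta}\Big).\tag{14}$$

The random choice of $j$ is the debiasing device of [25].

The coordinates of $Z$ have a finite fourth moment. Taylor's theorem gives $|\phi_j(\xi)-\ell_i(x;\xi)|\le4^{-j}\|Z\|^2/(2p)$ for $j\ge0$, and $|\phi_0|\le1$. Hence $\mathbf E_Z(\phi_j-\phi_{j-1})^2\le C16^{-j}$ uniformly in $\xi$, and

$$\mathbf E\|\hat g\|^2\le C+C\sum_{j\ge0}2^{-j}4^jd^2\beta_j^2\,16^{-j}\le Cd^2p^2.$$

For the mean, condition on the agent and on $\zeta$. Put $b=A_ix+\zeta$, $a=A_ie_l$ and $\bar\phi_j=\mathbf E_Z\phi_j$. The characteristic function of $Z$ is supported in $[-1,1]^p$. The bounded function $\bar\phi_j$ therefore has its spectrum in $[-2^j\sqrt p,2^j\sqrt p]^p$. By the Paley–Wiener–Schwartz theorem, $t\mapsto(\bar\phi_j-\bar\phi_{j-1})(b+ta)$ has exponential type at most $2^j\sqrt p\,\|a\|_1\le\beta_j$.

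Apply (14) and average over $l$ and $j$. The second branch of the rule contributes

$$\sum_{j\ge0}A_i^\intercal\nabla(\bar\phi_j-\bar\phi_{j-1})(b)=A_i^\intercal\nabla_\xi\ell_i(x;b),$$

because $\|\nabla\bar\phi_j(b)-\nabla_\xi\ell_i(x;b)\|\le C2^{-j}$. The first branch contributes $\nabla_x\ell_i(x;b)$. Averaging over the agent and $\zeta$ gives $\nabla f(x)$.

*Part (iii).* In both rules, $r=J_iu+(0,\eta)$, where $\eta$ is a difference of two noise draws. For any vector $a$ that does not depend on $u$,

$$\mathbf E_u[\langle r,a\rangle u]=J_i^\intercal a,\qquad\mathbf E_u\|\langle r,a\rangle u\|^2=(d+2)\|J_i^\intercal a\|^2+d\langle(0,\eta),a\rangle^2.\tag{15}$$

For (E2), take $a=\nabla\ell_i(x;\xi)$ and use Assumption 4.

For (E3), take $a=\nabla^2\ell_i(z;\xi)r'$, where $r'=J_iv+(0,s\eta')$ and $\eta'$ is another noise difference. Averaging over $s$ removes $\eta'$, so the mean is

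$$\mathbf E_z[\nabla^2f(z)](x'-x)=\nabla f(x')-\nabla f(x).$$

By (15), the second moment is at most $Cd\|x'-x\|^2\,\mathbf E[(1+\|\eta\|^2)(1+\|\eta'\|^2)]$. The last expectation is bounded by the Cauchy–Schwarz inequality and Assumption 4. □

### B. Proof of Lemma 3

*Part (i).* The points $Pn$ are distinct points of $P_0\mathbb Z^N$. They are at least $1/\sqrt2>2/3$ apart, so at most one term is active.

Term $n$ and its first two derivatives have norm at most $CR^2e^{-R^2\|a-Pn\|^2/3}$. The inactive terms therefore contribute at most

$$CR^2e^{-R^2/54}\sum_{k\in\mathbb Z^N}e^{-R^2\|a-P_0k\|^2/6}.$$

Let $P_0t$ be the projection of $a$ onto the range of $P_0$. Then $\|a-P_0k\|^2\ge\|t-k\|^2/2$, so the last sum is at most

$$\prod_{j=1}^N\sum_{k\in\mathbb Z}e^{-R^2(t_j-k)^2/12}\le(1+Ce^{-R^2/48})^N\le2.$$

The inactive terms are thus negligible. The gradient of a single term is $\mathcal O(R)$.

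*Part (ii).* Let $\Gamma=\operatorname{diag}(R^2\mathbf I,\mathbf I)$, and let $\gamma_k$ be column $k$ of $[P;Q]$. Let $\mu$ have phase $\varphi=0$ and the following density with respect to $\mathcal N(0,\Gamma)$:

$$\prod_{k=1}^N(1+\cos\langle\omega,\gamma_k\rangle)=\sum_{n\in\{-1,0,1\}^N}2^{-|n|}e^{\mathrm i\langle\omega,(Pn,Qn)\rangle}.$$

This density is even and lies in $[0,2^N]$. Integrating term by term shows that $\mu$ represents (7).

The mass of $\mu$ is $\mathcal R_{P,Q}(0)$, and its second moment is $-\nabla^2\mathcal R_{P,Q}(0)$. By (i), these equal $1$ and $\Gamma$ up to negligible errors. Gaussian concentration bounds the mass outside $\{\|\omega\|\le4R\sqrt d\}$ by $2^Ne^{-d}$, which is negligible by (6). □

### C. Proof of Lemma 4

The third derivative of $W_0$ is a finite combination of point masses, and $\chi$ is smooth. Hence, for every fixed $j$,

$$|\widehat W(t)|\le C_j(1+|t|)^{-3}(1+\theta|t|)^{-j}.$$

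By Fourier inversion, $W(b_k)$ has a representing measure on the line $\mathbb Rv_k$, with mass $\mathcal O(1)$ and second moment at most $C\ln(1/\theta)v_kv_k^\intercal\preceq CRv_kv_k^\intercal$. Its mass beyond radius $\sqrt d$ is negligible, since $\theta\sqrt d\ge d^{1/4}$.

The function $V$ is fixed, smooth and compactly supported. So $V(b_k,b_{k+1})$ has a representing measure of mass $\mathcal O(1)$ and second moment at most $C(v_kv_k^\intercal+v_{k+1}v_{k+1}^\intercal)$, again with a negligible tail.

The $v_k$ are orthonormal. Summing these measures therefore represents $\Sigma$ with mass $\mathcal O(N)$ and second moment at most $CR\mathbf I$.

Multiplication by $e^{-\kappa\|y\|^2}$ adds an independent $\mathcal N(0,2\kappa\mathbf I)$ vector to the frequency. This preserves the mass, adds at most $C\kappa N\mathbf I$ to the second moment, and leaves negligible mass beyond radius $4R\sqrt d$.

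Finally, add the measures of the two relays from Lemma 3, with weights $\delta^2$ and $\delta^3$. Fixing the first input coordinate of $\mathcal R_1$ at $1$ only turns one frequency coordinate into a phase. □

### D. Proof of Lemma 5

We have $|\Sigma|\le CN$ and $\|\nabla\Sigma\|\le C\sqrt N$. Together with Lemma 3(i), the bound on $\nabla_y\Phi$ gives $\|y\|\le C\sqrt N+C\theta\|y\|$. Hence $\|y\|\le C\sqrt N$.

At such a point, removing the factor $e^{-\kappa\|y\|^2}$ and replacing $W'$ by $W_0'$ changes the gradient by $\mathcal O(\theta\sqrt N)=\mathcal O(\delta^4)$. Therefore

$$y-\sum_jW_0'(b_j)v_j-\delta\nabla_y\sum_jV(b_j,b_{j+1})-\delta^2\nabla_y\mathcal R_1-\delta^3\nabla_y\mathcal R_2=\mathcal O(\delta^4).\tag{16}$$

Suppose, for a contradiction, that $b_N\le1/2$.

*Step 1: $y$ is close to some $c_{k-1}$.* Take the inner product of (16) with $v_j$. By (9), each $b_j$ is within $\mathcal O(\delta)$ of $0$ or $1$.

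If $b_j$ were near $0$ and $b_{j+1}$ near $1$, this inner product would have left side

$$-|b_j|-\delta+\mathcal O(R\delta^2)\le-\delta/2,$$

which contradicts (16). So there is $k\le N$ such that $b_j$ is near $1$ for $j<k$ and near $0$ for $j\ge k$. All terms $V$ then vanish in a neighborhood of $y$. By (9) and (16),

$$\|y-c_{k-1}\|\le\Big\|y-\sum_jW_0'(b_j)v_j\Big\|=\mathcal O(R\delta^2).\tag{17}$$

*Step 2: $w$ is close to $s_k$.* The bound on $\nabla_w\Phi$ gives $(\|w\|-1)_+=\mathcal O(R\delta^2)$, so $\|w\|\le2$. By (17), the active term of $\mathcal R_1$ is $n=e_k$. Its value

$$a_1=\tfrac12\exp\big(-\tfrac{R^2}2\|y-c_{k-1}\|^2-\tfrac12\|w-s_k\|^2\big)$$

lies in $[c,1/2]$. Lemma 3(i) now gives

$$\nabla_wH+\delta^2a_1(w-s_k)=\mathcal O(R\delta^3).$$

The function $H$ is convex in $w$, and $s_k$ is one of its minimizers. Thus $\langle\nabla_wH,w-s_k\rangle\ge0$, and

$$\|w-s_k\|=\mathcal O(R\delta)=\mathcal O(R^{-2}).\tag{18}$$

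*Step 3: the derivative along $v_k$ is too large.* By (18), the active term of $\mathcal R_2$ is $n=e_k$. By (17) and (18), its value satisfies

$$a_2=\tfrac12\exp\big(-\tfrac{R^2}2\|w-s_k\|^2-\tfrac12\|y-c_k\|^2\big)\ge c.$$

The inner product of (16) with $v_k$ now reads

$$-|b_k|+\delta^2R^2a_1b_k-\delta^3a_2(1-b_k)=\mathcal O(\delta^4).$$

Since $\delta^2R^2a_1\le1$ and $b_k\le1/2$, the left side is at most $-c\delta^3/2$. This is a contradiction for large $d$. □
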